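# Bounds on the Width of the Unicity Transition for Substitution Ciphers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The notion of unicity distance presupposes that a cipher passes abruptly from many possible keys to one. Dunham, and later Borissov and Lee, found the rate at which the key appearance equivocation of a substitution cipher eventually decays, but their bounds do not decide whether the passage is abrupt. We study this question for a known-plaintext attack with independent, equiprobable letters. For every primitive group of keys, the number of letters needed to determine the key is concentrated, with exponential tails, in a window of width $O(1/(1-R))$. Here $R$ is the largest proportion of letters fixed by a nonidentity key. The width is also $O(U/\ln(1+U))$, where $U$ is the median, and outside one explicit family it is bounded by an absolute constant. The proof uses the classification of finite simple groups. Without the classification, we prove concentration for transitive groups of degree $N$ whenever $U/\ln\ln(8N)\to\infty$, and show that it can fail when $U$ has order $\ln\ln N$.

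**Keywords:** key appearance equivocation, unicity distance, substitution ciphers, random bases, sharp thresholds.

## I. Introduction

Shannon [1] measured the strength of a cipher by its equivocation, and argued from a random cipher model that the solution becomes unique near a definite length of text. Hellman [2] developed this model, and Blom [3] bounded the key equivocation of simple substitution. For the known-plaintext attack, Dunham [4] studied the key appearance equivocation $H_L=H(\mathbf K\mid \mathbf M^L\mathbf C^L)$. Borissov and Lee [5] extended his bounds to an arbitrary group $\mathcal K$ of substitutions:

$$\log(2)\,R^L\le H_L\le \log(|\mathcal K|)\,|\mathcal K_{\max}|\,R^L .$$

Here $R$ is the largest probability of the fixed set of a nonidentity key, and $\mathcal K_{\max}$ consists of the nonidentity keys with maximal fixed sets. These inequalities describe a fixed cipher as $L\to\infty$. They leave open whether a large cipher has a definite length at which its key becomes known.

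A message that determines the key is what group theorists call a *base*. The least size of a base of a primitive group is known up to a constant factor [6], [7]. Random tuples of bounded length are known to be bases for non-standard almost simple groups [8], for certain diagonal and twisted wreath groups [9], [10], and for coprime primitive linear groups [11]. Our question concerns the remaining situation, where the required length grows.

General threshold theorems do not answer it. The theorem of Bollobás and Thomason [12] gives a window comparable with the threshold itself. That of Friedgut and Kalai [13] gives no sharpness when the sample is polynomially smaller than the alphabet. The closest result is Rossman's theorem [14] that monotone properties of subspaces of $\mathbb F_q^d$ have windows of bounded width. It essentially covers the affine groups.

We prove that, for equiprobable letters, the transition is abrupt in all primitive groups, and that the parameter $R$ of [5] bounds its width. In Section II we state and prove this result and its counterpart for transitive groups. Section III gives four applications, including examples of optimality. Section IV concludes.

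## II. Bounds for the Width of the Transition

### A. Background and statements

Let $\mathcal M$ be an alphabet of $N$ letters, and let $\mathcal K\ne\{e\}$ be a group of permutations of $\mathcal M$. **The message letters are assumed independent and uniform.** The key is uniform in $\mathcal K$, independent of the message, and applied letter by letter.

Write $St(\mathbf x)$ for the stabilizer of a message $\mathbf x$, and call $\mathbf x$ a base if $St(\mathbf x)=\{e\}$. The keys consistent with a message and its cryptogram form a coset of its stabilizer. Hence $H_L=\mathbb E\log|St(\mathbf x)|$, where $\mathbf x$ is a random message of length $L$ [5].

Let $\tau$ be the first length at which a growing random message is a base, and put $p_L=\mathbb P(\tau>L)$. Write $\operatorname{fpr}(g)$ for the proportion of letters fixed by $g$, so that $R=\max_{g\ne e}\operatorname{fpr}(g)$. Unless stated otherwise, $C$ and $c$ are positive absolute constants, which may change from line to line.

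We begin with two lemmas valid for every permutation group. Norms are $L^2$ norms for the uniform measure.

**Lemma II.1.** *Let $\mathbf y$ be a random message of length $w$. Let $\sigma$ be a random permutation of $\mathcal M$, jointly distributed with $\mathbf y$, that commutes with every element of $St(\mathbf y)$. Suppose that*
$$\mathbb E\|\varphi\circ\sigma-\varphi\|^2\ge\gamma\|\varphi\|^2$$
*for all functions $\varphi$ on $\mathcal M$ of mean zero. Then, for every $L$,*
$$p_L-p_{L+w}\ge\frac\gamma8\,p_L(1-p_L).\tag{1}$$

*Proof.* Let $f$ be the indicator of the non-bases in $\mathcal M^L$, and let $\mathbf x\in\mathcal M^L$ be uniform and independent of $(\mathbf y,\sigma)$. For $I\subseteq\{1,\dots,L\}$, let $\sigma_I$ apply $\sigma$ in the positions of $I$.

By the commuting assumption, $St(\mathbf x\mathbf y)=St((\sigma_I\mathbf x)\mathbf y)$. The indicator that $\mathbf x\mathbf y$ is not a base is therefore at most both $f(\mathbf x)$ and $f(\sigma_I\mathbf x)$. Since $\sigma_I\mathbf x$ is uniform,
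$$\mathbb E\|f\circ\sigma_I-f\|^2\le2(p_L-p_{L+w}).\tag{2}$$

Take the orthogonal decomposition $f=\sum_Jf_J$, where $f_J$ depends only on the positions in $J$ and has mean zero in each of them. Composition with $\sigma_I$ is an isometry preserving each of the corresponding subspaces. For $i\in J$ and $i\notin I$,
$$\|f_J\circ\sigma_{\{i\}}-f_J\|\le\|f_J\circ\sigma_I-f_J\|+\|f_J\circ\sigma_{I\cup\{i\}}-f_J\|.$$
Square this inequality, average over $I$, and apply the hypothesis in position $i$. For a uniformly random $I$ we obtain $\mathbb E\|f_J\circ\sigma_I-f_J\|^2\ge\frac\gamma4\|f_J\|^2$. The sum of $\|f_J\|^2$ over $J\neq\emptyset$ is $p_L(1-p_L)$, so (2) gives (1). ∎

**Lemma II.2.** *If $p_{L'}\le e^{-\beta L'}$ for some $L'\ge1$, then $p_{L+1}\le e^{-\beta}p_L$ for all $L\ge L'$.*

*Proof.* Deleting a letter from a non-base leaves a non-base. The Loomis–Whitney inequality therefore gives $p_{L+1}^L\le p_L^{L+1}$. Thus $p_L^{1/L}$ is nonincreasing and $p_{L+1}\le p_L^{1/L}p_L$. ∎

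**Definition II.3.** The *unicity distance* $U$ is the least $L$ with $\mathbb P(\tau\le L)\ge1/2$.

**Definition II.4.** The *width* $W$ is the least positive integer such that, for all integers $L\ge0$ and $j\ge1$,
$$\mathbb P(\tau\le L)\ge2^{-j}\quad\Longrightarrow\quad\mathbb P(\tau>L+jW)\le2^{-j}.$$

Independent repetition gives $p_{jU}\le2^{-j}$, so always $W\le U$ and $\mathbb E\tau\le2U$.

Recall that a transitive group is *primitive* if it preserves no nontrivial partition of the alphabet. We say that a primitive group is of *subset type* if its socle is $A_m^n$, acting on the $n$-tuples of $k$-subsets of an $m$-set, where $n\ge1$.

**Theorem II.5.** *For the uniform source and every primitive group $\mathcal K$,*
$$W\le\frac C{1-R}\qquad\text{and}\qquad W\le\frac{CU}{\ln(1+U)}.$$
*If $\mathcal K$ is not of subset type, then $W\le C$. Moreover, for every integer $j\ge1$,*
$$\begin{aligned}
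&\mathbb P(|\tau-U|>jW)\le2^{1-j},\\
&H_L\ge(1-2^{-j})\log2&&\text{if }L<U-jW,\\
&H_L\le2^{1-j}\,W\log N&&\text{if }L\ge U+jW.
\end{aligned}\tag{3}$$

**Theorem II.6.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ such that, for the uniform source and every transitive group $\mathcal K$,*
$$\mathbb P\left(|\tau-U|>\frac{C_\varepsilon U}{\ln(2+U/\ell)}\right)\le\varepsilon,\qquad\text{where }\ell=\ln\ln(8N).$$

**Remark.** In particular, $\tau/U\to1$ in probability along every sequence of primitive groups with $U\to\infty$, and along every sequence of transitive groups with $U/\ell\to\infty$. For primitive groups not of subset type, the variance of $\tau$ is bounded by an absolute constant.

Subsections B and C handle all primitive groups except those built from certain actions of alternating and classical groups. Subsections D–F handle the remaining ones, and Subsections G and H complete the proofs.

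### B. Constructing commuting permutations

Inequality (1) implies that $w$ further letters divide the odds $p_L/(1-p_L)$ by at least $1+\gamma/8$. Hence
$$W\le w\,\lceil 2/\log_2(1+\gamma/8)\rceil.\tag{4}$$

**Lemma II.7.** *(a) If $\mathcal K$ has a regular normal subgroup, then $W\le14$.*

*(b) Let $M=T_1\times\dots\times T_n$ be a transitive normal subgroup of $\mathcal K$, with the $T_i$ nonabelian and simple. Let $\mathbf y$ be a random message of length $w$. Suppose that for each $i$, with probability at least $1/2$, every element of $St(\mathbf y)$ that normalizes $T_i$ also centralizes it. Then $W\le23w$.*

*Proof.* (a) Take $w=2$, and let $\sigma$ be the unique element of the regular subgroup that maps $y_1$ to $y_2$. By uniqueness it commutes with $St(\mathbf y)$. It is uniform in that subgroup, so $\gamma=2$.

(b) Given $\mathbf y$, choose $\sigma=(\sigma_1,\dots,\sigma_n)$ uniformly in the centralizer of $St(\mathbf y)$ in $M$. The law of $\sigma$ is invariant under conjugation by $M$. Its average therefore acts on an irreducible representation with character $\chi=\chi_1\otimes\dots\otimes\chi_n$ as the scalar $\mathbb E\chi(\sigma)/\chi(1)$. Since $M$ is transitive, every constituent of the functions of mean zero has some $\chi_i\ne1$.

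Suppose that the event in the hypothesis holds for this $i$. For $t\in T_i$, the distinct $St(\mathbf y)$-conjugates of $t$ lie in distinct factors, and their product commutes with $St(\mathbf y)$. So the centralizer projects onto $T_i$, and $\sigma_i$ is uniform. The conditional mean of $|\chi_i(\sigma_i)|$ is then at most $1\le\chi_i(1)/2$. It follows that $|\mathbb E\chi(\sigma)|/\chi(1)\le3/4$, and we may take $\gamma=1/2$. ∎

The hypothesis of (b) concerns one factor at a time. This is why the bound does not depend on the number of factors or on how they are permuted.

**Lemma II.8.** *A primitive group of simple diagonal type, with socle $T^l$, satisfies the hypothesis of Lemma II.7(b) with $w=5$.*

*Proof.* By symmetry, consider the first factor. The letters are the cosets of the diagonal subgroup of $T^l$, and we may assume that the first letter is that subgroup. Its stabilizer lies in $\operatorname{Aut}(T)\times S_l$.

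Represent the other four letters in the form $(1,t_2,\dots,t_l)$. Reading them coordinatewise gives independent uniform points $z_2,\dots,z_l\in T^4$. If $(\alpha,\pi)$ fixes all five letters and $\pi(1)=1$, then $\alpha$ preserves the multiset $\{z_2,\dots,z_l\}$. It suffices to show that this forces $\alpha=1$ with probability at least $1/2$.

Two random elements generate $T$ with probability at least $53/90$ [15]. So, except with probability $(37/90)^2$, the point $z_l$ is moved by every $\alpha\ne1$. Given $\alpha$ and the other points, at most one point moved by $\alpha$ completes them to an invariant multiset. As $|\operatorname{Aut}(T)|\le|T|^2$, the total failure probability is at most $(37/90)^2+|T|^{-2}<1/2$. ∎

### C. Two fixed point estimates

We use the following published facts. Let $T$ be a simple classical group over $\mathbb F_q$. Recall that $|\operatorname{Out}(T)|\le q^C$.

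- In a primitive almost simple group with socle $T$, every $g\ne e$ has $\operatorname{fpr}(g)\le q^{-c}$. This is a weak form of the theorem of Liebeck and Saxl [16].
- For $g\in T$ and an irreducible character $\chi$, we have $|\chi(g)|\le\chi(1)^{1-c\ln|g^T|/\ln|T|}$. This is due to Larsen and Tiep [17, Theorem A].
- The number of conjugacy classes of $T$ is at most $C$ times its least nontrivial character degree [18], [19].

Every nontrivial class size exceeds that least degree. The third fact therefore gives an absolute constant $t$ such that
$$\sum_{\chi\ne1}\chi(1)^{-t}\le1,\qquad\sum_{e\ne g\in T}|g^T|^{-t}\le1.\tag{5}$$

**Lemma II.9.** *Let $\Gamma$ be an almost simple primitive group on $\Delta$ with classical socle $T$. If $L\ge C\ln|T|/\ln|\Delta|$, then $L$ random letters form a base for $\Gamma$ except with probability at most $e^{-cL}$.*

*Proof.* Let $e\neq g\in T$, and let $g_1,\dots,g_r$ be independent uniform $T$-conjugates of $g$. They all fix a given point with probability $\operatorname{fpr}(g)^r$, and then so does their product. Each $\chi$ occurs at most $\chi(1)$ times in the permutation character of $T$. Hence
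$$\operatorname{fpr}(g)^r\le\frac1{|\Delta|}\sum_\chi\chi(1)^2\left|\frac{\chi(g)}{\chi(1)}\right|^r\le\frac2{|\Delta|}$$
for $r=\lceil C\ln|T|/\ln|g^T|\rceil$, by the character bound and (5). Since $|\Delta|\ge5$, this gives $\operatorname{fpr}(g)\le|g^T|^{-c\ln|\Delta|/\ln|T|}$.

By (5) again, the stabilizer in $T$ of $L'=\lfloor L/2\rfloor$ random letters has mean order at most $2$. Their stabilizer in $\Gamma$ thus has mean order $\sum_{g\in\Gamma}\operatorname{fpr}(g)^{L'}\le2|\operatorname{Out}(T)|$. The probability of a non-base of length $L$ is at most
$$\sum_{e\ne g\in\Gamma}\operatorname{fpr}(g)^L\le2|\operatorname{Out}(T)|\,q^{-cL/2}.\qquad∎$$

**Corollary II.10.** *Let $r\ge3k$ and $L\ge Cr/k$. Choose $L$ independent uniform linear maps $\mathbb F_q^r\to\mathbb F_q^k$. Except with probability at most $e^{-cL}$, the only elements of $GL_r(q)$ preserving all their kernels are scalars.*

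*Proof.* Each map is onto with probability at least $3/4$. So at least half of them are onto, except with probability exponentially small in $L$. Apply Lemma II.9 to $PGL_r(q)$ acting on the subspaces of codimension $k$, of which there are at least $q^{k(r-k)}$. ∎

**Lemma II.11.** *Let $m=ab$ be sufficiently large, with $a,b\ge2$. An element $g\in S_m$ that moves $s$ points fixes at most a proportion $b^{-cs}$ of the partitions into $b$ blocks of size $a$.*

*Proof.* Suppose that $a\ge100$, and label the blocks randomly. If $g$ fixes the partition, it induces a permutation of the labels moving at most $s/a$ of them. There are at most $b^{s/a}$ such permutations; fix one. Choose $j=\lceil s/10\rceil$ disjoint pairs $(u,gu)$ with $gu\ne u$, and reveal their labels in turn. The label of $gu$ takes its required value with conditional probability at most $a/(m-2j)\le1.3/b\le b^{-1/2}$. The proportion is therefore at most $b^{s/100-s/20}$.

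Suppose that $a<100$. Repeatedly choose a moved point $u$ such that neither $u$ nor $gu$ lies in a revealed block, and reveal their blocks. This can be done at least $s/800$ times while at least $m/2$ points remain unrevealed. If $g$ fixes the partition, then either the block $B$ of $u$ contains $gu$, or the second revealed block is $gB$. This has conditional probability $O(1/m)$. The proportion is therefore at most $(C/m)^{s/800}$. ∎

### D. Product actions

Let $\Gamma$ be an almost simple primitive group on $\Delta$ with socle $T$. Let $s_L$ be the probability that $L$ random letters of $\Delta$ do not form a base for $T$.

**Definition II.12.** The group $\Gamma$ is *$w$-tame* if there is an integer $L_0\ge0$ with the following properties.

- **(T1)** For each $j\ge1$, with probability at least $1-2^{-j}$, a random message of length $\max(0,L_0-jw)$ is fixed by some $g\in T\setminus\{e\}$ with $\operatorname{fpr}(g)\ge|\Delta|^{-1/2}$.
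- **(T2)** $s_{L+w}\le s_L/2$ for all $L\ge L_0$.
- **(T3)** If $A\le\Gamma$ and $A\cap T=\{e\}$, then $w$ random letters form a base for $A$ with probability at least $1/2$.

Each property persists when $w$ is increased.

**Lemma II.13.** *If $\Gamma$ is $w$-tame and $T^n\le\mathcal K\le\Gamma\wr S_n$ acts on $\Delta^n$, then $W\le14w$.*

*Proof.* We first need an observation in the spirit of [12]. Let $B\le\Gamma^n$, let $A_1,\dots,A_n$ be independent random subgroups of $\Gamma$, and put $\beta=\mathbb P(B\cap\prod A_i=\{e\})$. Replace each $A_i$ by $\{e\}$, independently with probability $1/2$. Then this probability becomes at least $\sqrt\beta$.

Indeed, let $\beta(I)$ be the probability that $B\cap\prod A_i$ has no nonidentity element supported in $I$. Independence gives $\beta\le\beta(I)\beta(I^c)$. The first factor decreases with $I$ and the second increases. For uniform $I$, Harris's inequality gives $\beta\le(\mathbb E\beta(I))^2$, as claimed.

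Now suppose that $\mathbb P(\tau\le L)\ge2^{-j}$. Then $(1-s_L)^n\ge2^{-j}$. Hence $ns_L\le j$ and, by (T1), $L>L_0-(j+1)w$. Put
$$L_1=L+(3j+3)w,\qquad h=2j+6,\qquad L_2=L_1+hw.$$
Then $L_1\ge L_0$, and (T2) gives $ns_{L_1}\le2^{-j-2}$.

*Elements that do not permute the coordinates.* Put $B=\mathcal K\cap\Gamma^n$. Let $A_i\le\Gamma$ be the stabilizer of the $i$-th coordinates of the first $L_1$ letters. Except with probability $2^{-j-2}$, all the $A_i$ meet $T$ trivially. Condition on this event. The $A_i$ remain independent, and $\beta\ge2^{-j}$, because $\tau\le L$ implies both this event and $B\cap\prod A_i=\{e\}$.

By (T3), the next $hw$ letters reduce each $A_i$ to $\{e\}$, independently and with probability at least $1-2^{-h}$. Applying the observation $h$ times, the conditional probability that the first $L_2$ letters are not a base for $B$ is at most $1-2^{-j2^{-h}}\le2^{-j-2}$.

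*Elements that permute the coordinates.* By (T1) with $j=1$, we have $s_{L_1}\ge\frac12|\Delta|^{-(L_1-L_0+w)/2}$. Therefore $n^2\le4|\Delta|^{L_1-L_0+w}$. By (T2) and (T3), $\Gamma$ has a base of length $L_0+2w$, so $|\Gamma|\le|\Delta|^{L_0+2w}$.

If an element outside $B$ fixes the first $L_2$ letters, then two coordinate messages lie in the same $\Gamma$-orbit on $\Delta^{L_2}$. This has probability at most
$$\tfrac12n^2|\Gamma|\,|\Delta|^{-L_2}\le2|\Delta|^{(3-h)w}\le2^{-j-2}.$$

Altogether $p_{L_2}\le2^{-j}$, and $L_2-L=(5j+9)w\le14jw$. ∎

### E. Alternating groups

Let $A_m\le\Gamma\le S_m$ act either on the $k$-subsets, with $k<m/2$, or on the partitions into $b$ blocks of size $a$, with $2\le b\le m^{1/3}$. The *parts* of a letter are the subset and its complement, or the blocks. Let $\rho$ be the probability that two given points lie in the same part, and put $\lambda=\ln(1/\rho)$.

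For subsets, $1-\rho=\frac{2k(m-k)}{m(m-1)}$, so $\rho\ge1/3$ and $\lambda\asymp k/m$. For partitions, $\rho=\frac{a-1}{m-1}$ lies between $1/(2b)$ and $1/2$.

**Lemma II.14.** *For sufficiently large $m$, these groups are $w$-tame with $w=O(1+1/\lambda)$ and $L_0=2\ln m/\lambda+O(w)$.*

*Proof.* For (T3), note that $|A|\le2$. A nonidentity element fixes at most a proportion $\rho$ of the subsets. By Lemma II.11 it fixes at most a proportion $2^{-c}$ of the partitions. This proves (T3).

Call two points *twins* if they lie in the same part of every letter of the message. Let $\xi_L$ be the number of twin pairs, and put $\mu_L=\mathbb E\xi_L=\binom m2\rho^L$. Set $L_+=\lceil3\ln m/\lambda\rceil$, so that $\lambda L_+\le4\ln m$.

*Moments.* Fix $z\le20$ disjoint pairs. Given that one letter splits none of the first $i$ pairs, it fails to split the next with probability at most $\rho(1+O(\lambda/m))$. For partitions this follows from the bound $(a-1)/(m-2i-1)$. For subsets, the conditioning event has probability at least $c$. So the conditional mean number of the first $2i$ points in the subset is $O(k/m)$, and the next pair is split with probability at least $(1-\rho)(1-O(1/m))$.

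Thus, for $L\le L_+$,
$$\mathbb P(z\text{ given disjoint pairs are twin pairs})\le\Big(1+O\Big(\frac{\ln m}m\Big)\Big)\rho^{zL}.\tag{6}$$
Three points lie in one part with probability $1-\frac32(1-\rho)$ for subsets, and at most $\rho^2$ for partitions. Both are at most $\rho^{3/2}$. Consequently $\operatorname{Var}\xi_L=O(\mu_L+\mu_L^{3/2}+\mu_L^2\ln m/m)$. As $\mu_L\le m^2$, Chebyshev's inequality gives
$$\mathbb P(\xi_L<2)\le C\mu_L^{-1/3}.\tag{7}$$

*Property (T1).* If $\xi_L\ge2$, the product $g$ of two distinct twin transpositions is a nonidentity element of $A_m$ fixing the message. It moves at most four points. Placing them all outside the subset, or all in one block, shows that $\operatorname{fpr}(g)\ge\rho^8\ge|\Delta|^{-1/2}$ for large $m$.

Choose a constant $C_0\ge4$ such that (7) is at most $1/2$ when $\mu_L\ge C_0$. Let $L_-$ be the last length with $\mu_L\ge C_0$, and let $L_0$ be the first with $\mu_L\le\rho/(2C_0)$. Both equal $2\ln m/\lambda+O(1+1/\lambda)$, and $L_0\le L_+$. Now (7) gives (T1).

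*Property (T2).* Let $L_0\le L\le L_+$. An element $g$ as above, present at length $L_-$, may fix all the later letters. Hence
$$s_L\ge\tfrac12\rho^{8(L-L_-)}\ge\tfrac12(\rho\mu_L/C_0)^8\ge\mu_L^{16}\ge m^{-64}.\tag{8}$$
By (6), twenty disjoint twin pairs occur with probability at most $2\mu_L^{20}\le s_L/8$. Otherwise fewer than $60$ points have twins, and $w$ further letters split all twin pairs except with probability $1800\rho^w\le1/8$. Since $\mathbb P(\xi_L\ge2)\le s_L$, we obtain
$$\mathbb P(\xi_{L+w}\ge2)\le s_L/4.$$

When there are fewer than two twin pairs, a nonidentity even permutation can fix the message only by moving a block of some partition. We show that this has probability at most $e^{-\sqrt m}$ at every length $L'$ with $L_0\le L'=O(\ln m)$.

Label the blocks randomly. The points then carry independent uniform words in $\{1,\dots,b\}^{L'}$, conditioned on an event of probability at least $(m+1)^{-bL'}$. An element $g$ fixing the message induces some $\pi\in S_b^{L'}$. If $g$ moves a block, there are $j=\lceil a/2\rceil$ disjoint pairs $(u,gu)$ of distinct points whose words are related by $\pi$. Since $m^2b^{-L'}\le2m^2\rho^{L'}\le1$, the probability is at most
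$$(m+1)^{bL'}\,b^{bL'}\,\frac{(m^2b^{-L'})^j}{j!}\le e^{-\sqrt m}.$$

Together with (8), this proves (T2) for $L\le L_+$. Finally, $s_{L_+}\le\mu_{L_+}+e^{-\sqrt m}\le1/m\le e^{-\lambda L_+/4}$. Lemma II.2 gives (T2) for all larger $L$. ∎

### F. Classical groups

Let $T$ be classical with natural module $V=F^d$, where $|F|=q$. In a *subspace action* (see [7, Section 3]) the letters are of one of the following kinds, with $k\le d/2$:

1. subspaces of dimension $k$, forming one orbit;
2. pairs $(Y,Y')$ of dimensions $k$ and $d-k$ with $Y\subset Y'$ or $V=Y\oplus Y'$, where $T=PSL_d(q)$;
3. quadratic forms of one type polarizing to the symplectic form, where $T=Sp_d(q)$ and $q$ is even. In this case we put $k=1$.

In all cases $|\Delta|\ge q^{ckd}$. Put $D=d/k$.

**Lemma II.15.** *There are absolute constants $D_0$ and $w$ such that every primitive subspace action with $D\ge D_0$ is $w$-tame. For $PSL_d(q)$ on $k$-subspaces with $(k,q)\ne(1,2)$, one can take $L_0=D+k^{-1}\log_qD+O(1)$. In all other cases one can take $L_0=D+O(1)$.*

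*Proof.* The constant $D_0$ is chosen last. Property (T3) follows from $|A|\le q^C$ and $\operatorname{fpr}(g)\le q^{-c}$. For (T1) it suffices to find elements with $\operatorname{fpr}(g)\ge q^{-3k}$.

For (T2) it suffices to find $L_+\ge L_0\ge D$ such that
$$s_{L+w}\le\tfrac14s_L+e^{-cL}\quad(L_0\le L\le L_+),\qquad s_{L_+}\le e^{-cL_+}.\tag{9}$$
Indeed, the first inequality gives (T2) when $L\le L_+$ and $s_L\ge4e^{-cL}$. For all other $L\ge L_0$, Lemma II.2 applies with $L'=\min(L,L_+)$ and $\beta=c/2$, after increasing $w$.

**Case A: $PSL_d(q)$ on $k$-subspaces, $(k,q)\ne(1,2)$.** We use Gale duality. Let $D\le L\le2D$ and $r=kL-d$. Choose a uniform linear map $\alpha:(F^k)^L\to V$. Up to an error $Lq^{k-d}$ in total variation, the images of the $L$ summands form a random message.

The probability $\nu_L$ that $\alpha$ is not onto lies between $q^{-r-1}$ and $q^{-r}$. In that event a transvection fixes the message.

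If $\alpha$ is onto, its kernel is a uniform $r$-subspace. Up to an error $q^{-d}$, it is the image of a uniform linear map $(\phi_1,\dots,\phi_L):F^r\to(F^k)^L$. The stabilizer of the message in $GL(V)$ corresponds to the tuples $(g_i)\in GL_k(q)^L$ for which
$$g_i\phi_i=\phi_ih\quad(1\le i\le L)\qquad\text{for some }h\in GL_r(q).$$
Call $i$ *defective* if $\phi_i$ is not onto. The indices are defective independently, with a probability $\theta_L$ between $q^{-r}$ and $q^{k-r}$.

For $h=1$, the condition says that each $g_i$ is the identity on the image of $\phi_i$. The induced element of $GL(V)$ has determinant $\prod\det g_i$. If $k\ge2$, one defective index yields a transvection of $V$. If $k=1$, then $q>2$, and two defective indices yield a nonscalar $g\in SL(V)$ with $\operatorname{rank}(g-1)\le2$. These elements have $\operatorname{fpr}(g)\ge q^{-3k}$.

When $k=1$, a single defective index yields the homologies $\operatorname{diag}(t,1,\dots,1)$. Whether these give a nonidentity element of $T$ depends only on $d$ and $q$. So there is $\kappa\in\{1,2\}$, independent of $L$, such that the tuples with scalar $h$ give a nonidentity element of $T$ exactly when at least $\kappa$ indices are defective.

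Let $L_0$ be the least $L$ with $r\ge3k+\log_qD$. To verify (T1), take $L=L_0-jw$. If $kL<d$, a transvection fixes the message. Otherwise $L\theta_L\ge2^{jw-4}$, and by Chebyshev's inequality fewer than two indices are defective with probability at most $2^{6-jw}$. In this case $jw\le4+\log_2D$, so the two total variation errors sum to less than $2^{-j-1}$. This proves (T1) for $w\ge8$.

Every $h$ above preserves all the kernels of the $\phi_i$. By Corollary II.10 there is an absolute $\delta\in(0,1)$ such that, for $L_0\le L\le(1+\delta)D$,
$$s_L=\nu_L+(1-\nu_L)\,\mathbb P\big(\operatorname{Bin}(L,\theta_L)\ge\kappa\big)+O(e^{-cL}).$$
In this range $L\theta_L\le1/2$, so the main term is comparable with $\nu_L+(L\theta_L)^\kappa$. Increasing $L$ by $w$ multiplies both $\nu_L$ and $L\theta_L$ by at most $2q^{k-kw}$. For a large constant $w$, the main term therefore drops by a factor of at least $4$. At $L_+=\lfloor(1+\delta/2)D\rfloor$ it is at most $e^{-cL_+}$. This proves (9).

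**Case B: all other actions.** Associate with each letter a subspace $Y$: the letter itself, or the smaller member of the pair. For quadratic forms, condition on the first letter $Q$ and omit it from the count, which shifts $L_0$ by one. The other letters are then $Q+(v,\cdot)^2$, where $v$ is uniform subject to $\operatorname{Tr}_{F/\mathbb F_2}Q(v)=0$. We put $Y=\langle v\rangle$. An element fixing $Q$ fixes this letter exactly when it fixes $v$.

Let $E_L=Y_1+\dots+Y_L$. We claim the following.

- **(B1)** $Y$ lies in a given subspace of codimension $z\le30$ with probability $q^{-zk}(1+O(q^{-d/8}))$.
- **(B2)** If $kL\le d-6$, the message is fixed by some $g\in T\setminus\{e\}$ with $\operatorname{fpr}(g)\ge q^{-3k}$.
- **(B3)** For $D\le L\le3D$, except with probability $e^{-cL}$, every element of $T$ fixing the message is induced by a linear map that is scalar on $E_L$.

*A uniformity estimate.* Suppose that $V$ carries a form. By the norm of $v$ we mean $Q(v)$ in the quadratic case and $(v,v)$ in the unitary case. It takes values in a field $F_0$. For a symplectic form, conditions on norms are omitted.

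Consider an affine subspace of codimension $t$. The radical of its direction space has at most $q^t$ elements. Squaring the sum of a nontrivial additive character of the norm over the affine subspace shows that this sum has modulus at most $q^{d/2}$. So each norm is attained
$$q^{d-t}/|F_0|+O(q^{d/2})\tag{10}$$
times.

Now let the letters be subspaces of this space with a form. For large $D$ they form one orbit of the full isometry group. Obtain a basis $u_1,\dots,u_k$ of a random letter by applying a uniform isometry to a basis of a fixed letter. By Witt's theorem, given $u_1,\dots,u_i$, the vector $u_{i+1}$ is uniform among the vectors outside their span with the prescribed norm and inner products.

Fix a subspace $X$ of dimension at most $\max(3k,30)$, and apply (10) at each step with $t=i+\dim X\le d/10$. Up to an error $q^{-d/4}$ in total variation, we find that $X\cap Y=0$ and that
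$$X\to F^k,\qquad x\mapsto\big((x,u_1),\dots,(x,u_k)\big)$$
is a uniform linear map. Its kernel is $X\cap Y^\perp$. For pairs $(Y,Y')$ the same conclusions hold, with kernel $X\cap Y'$, because $Y$ and $Y'$ are each uniform.

*Proof of (B1).* For subspaces of a space with a form, take $X$ to be the perpendicular space of the given subspace. For quadratic forms use (10) directly. For linear groups, $Y$ is a uniform $k$-subspace and the claim is immediate.

*Proof of (B2).* In the presence of a form, $E_L^\perp$ has dimension at least $6$, so it contains a totally singular $2$-space $Z$. For quadratic forms, singularity refers to $Q$. There is a long root element acting trivially on $Z^\perp$, and (B1) bounds its fixed point ratio from below.

For pairs, take a transvection $v\mapsto v+f(v)z$, where $f$ vanishes on $E_L$ and $z\in\ker f\cap\bigcap Y_i'$. It fixes every pair with $Y\subseteq\ker f$ and $z\in Y'$, which is a proportion $(1-o(1))q^{-2k}$. For $GL_d(2)$ on points, any transvection trivial on $E_L$ will do.

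*Proof of (B3).* This is automatic for quadratic forms and for $GL_d(2)$ on points. In the other cases, fix $i\ge3$ and put $X=Y_1+Y_2+Y_i$. Except with probability $2q^{-d/4}$, it has dimension $3k$. The other $L-3$ letters give independent, nearly uniform maps $X\to F^k$. The stabilizer preserves $X$ and the kernels of these maps. By Corollary II.10 it is scalar on $X$, except with probability $e^{-c(L-3)}+Lq^{-d/4}$. A union bound over $i$ proves (B3).

*Conclusion of Case B.* Put $L_0=\lceil D\rceil+1$ and $L_+=\lceil2D\rceil$. Then (B2) gives (T1) for $w\ge9$. Write a length $L\in[L_0,L_+]$ as $D+t$, where $t\ge1$. By (B2), $s_L\ge q^{-3k(t+7)}$. By (B1) and a union bound over subspaces,
$$\mathbb P(\operatorname{codim}E_L\ge z)\le2q^{zd-zkL}=2q^{-zkt}\qquad(z\le30).\tag{11}$$
For $z=30$ this is at most $s_L/32$.

Each new letter enlarges a proper span with probability at least $1/3$. So if the codimension is below $30$, a constant number $w$ of further letters complete the span except with probability $1/8$. By (B3),
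$$s_{L+w}\le s_L/32+s_L/8+e^{-cL}.$$
Finally, (B3) and (11) with $z=1$ give $s_{L_+}\le e^{-cL_+}$. This proves (9). ∎

### G. Proof of Theorem II.5

By the O'Nan–Scott theorem [20], there are two possibilities. Either $\mathcal K$ has a regular normal subgroup, or
$$\operatorname{soc}(\Gamma)^n=\operatorname{soc}(\mathcal K)\le\mathcal K\le\Gamma\wr S_n$$
acts on $\Delta^n$, where $n\ge1$ and $\Gamma$ is a primitive group on $\Delta$ of simple diagonal or almost simple type. The first possibility is covered by Lemma II.7(a).

In the second, an element normalizing a simple factor of the socle fixes the corresponding coordinate, and acts on that factor through $\Gamma$. The hypothesis of Lemma II.7(b) therefore passes from $\Gamma$ to $\mathcal K$. So Lemma II.8 gives $W\le C$ when $\Gamma$ is of diagonal type.

The same reasoning gives $W\le C$ when $\Gamma$ is almost simple and $C$ random letters form a base for it with probability at least $1/2$. Liebeck and Shalev [8, Theorem 1.3] proved that a random tuple of absolutely bounded length is a base with probability tending to $1$ as $|\Gamma|\to\infty$, unless $\Gamma$ is alternating or symmetric on subsets or partitions, or classical in a subspace action. Three further cases have the required property:

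- groups of bounded order;
- subspace actions with $D<D_0$, by Lemma II.9;
- actions on partitions with $b>m^{1/3}$, since Lemma II.11 bounds the probability of a non-base by $\sum_{s\ge2}m^sb^{-csL}$.

All remaining groups $\Gamma$ are covered by Lemmas II.14 and II.15. Lemma II.13 then gives $W\le C$, except for $k$-subsets with $m$ large, where it gives $W\le Cm/k$.

In that last case, a $3$-cycle in one coordinate shows that $1-R\le3k/m$. Hence $W\le C/(1-R)$. Also, (T1) gives $U\ge L_0-2w\ge c(m/k)\ln m$. Considering separately $m/k\le\sqrt U$ and $m/k>\sqrt U$, we obtain $m/k\le CU/\ln(1+U)$. This proves the bounds on $W$.

It remains to prove (3). Definition II.4 with $L=U$ gives $p_{U+jW}\le2^{-j}$. If $L<U-jW$, then $\mathbb P(\tau\le L)<2^{-j}$, since otherwise $\mathbb P(\tau\le U-1)\ge1/2$. These facts give the first two inequalities. Each letter divides the order of the stabilizer by at most $N$, so $H_L\le\log N\sum_{i\ge L}p_i$. This gives the third. ∎

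### H. Proof of Theorem II.6

In this proof the constants may depend on $\varepsilon$. We use the following sharpening of Bourgain's theorem, due to Keevash, Lifshitz, Long and Minzer [21, Theorem I.1.4]:

> Let $p\le1/2$. Suppose that an increasing event on the $p$-biased cube has probability bounded away from $0$ and $1$, and total influence at most $K/p$. Then setting some $O(K)$ coordinates to $1$ raises its probability by at least $e^{-O(K)}$.

Let the letters arrive at the times of a Poisson process of rate one. Let $\tau'$ be the arrival time of letter number $\tau$, and put $a(t)=\mathbb P(\tau'\le t)$. Put $\delta=\varepsilon/3$, and define $t_0,t_1$ by $a(t_0)=\delta$ and $a(t_1)=1-\delta$. Markov's inequality gives $t_1\le2U/\delta$. Set
$$\omega=t_1-t_0,\qquad K=\frac{4U}{\delta\omega}\ge2.$$
On a subset of $[t_0,t_1]$ of measure at least $\omega/2$ we have $a'(t)\le2/\omega$, and hence $ta'(t)\le K$. Fix such a time $t$.

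Give each arrival an independent uniform label from a large set of size $M$. The set of labelled letters seen by time $t$ is $p$-biased, with $p=1-e^{-t/(NM)}\le1/2$. By the Margulis–Russo formula, the event of being a base has total influence at most $2ta'(t)/p$.

The quoted theorem gives a fixed set $J$ of at most $h=\lceil CK\rceil$ letters with the following property. With probability at least $e^{-CK}$, the stabilizer $A$ at time $t$ is nontrivial and $J$ is a base for it. In that event $|A|\le\prod_{x\in J}|Ax|$, where $Ax$ is the orbit of $x$. Therefore, for some letter $x$,
$$\mathbb P\big(2\le|A|\le N^h\ \text{ and }\ |Ax|\ge|A|^{1/h}\big)\ge e^{-CK}/h.\tag{12}$$
The law of $A$ is invariant under conjugation and $\mathcal K$ is transitive, so (12) holds for every letter $x$.

Call an arrival *useful* if its letter and the current stabilizer satisfy the event in (12). The mean number of useful arrivals is at least $\omega e^{-CK}/(2h)$. We bound their number as in Blaha's analysis of greedy bases [22]. Each one multiplies $\log_2|A|$ by at most $1-1/h$, and occurs while $1\le\log_2|A|\le h\log_2N$. Hence
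$$\frac{\omega e^{-CK}}{2h}\le1+h\ln(h\log_2N).$$
Since $U=\delta K\omega/4$ and $K\ge2$, this implies $2+U/\ell\le e^{C'K}$. Equivalently, $\omega\le C''U/\ln(2+U/\ell)$.

Finally, $\mathbb E(\tau'-\tau)^2=\mathbb E\tau\le2U$. So with probability at least $1-3\delta=1-\varepsilon>1/2$, the length $\tau$ is within $\sqrt{2U/\delta}$ of $[t_0,t_1]$. Its median $U$ lies in the same enlarged interval. As $\sqrt U=O(U/\ln(2+U))$, the theorem follows. ∎

## III. Applications

We consider four particular cases.

**1. Symmetric and alternating groups.** For a $w$-tame group acting on $\Delta$ itself, (T1)–(T3) give $U=L_0+O(w)$. For $S_m$ and $A_m$ on $k$-subsets, with $k<m/2$, we obtain
$$U=\frac{2\ln m}{-\ln\Big(1-\frac{2k(m-k)}{m(m-1)}\Big)}+O(m/k).$$

For the simple substitution cipher this reads $U=N\ln N+O(N)$, and $1-R=2/N$. Here $\tau$ is the time needed to collect $N-1$ distinct letters, and its fluctuations have order $N$. So both bounds on $W$ in Theorem II.5, and the bound in Theorem II.6, are attained up to constants.

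Some assumption on the source is necessary. If two letters have probability $N^{-3}$ and the others are equiprobable, then for this cipher $2\tau/N^3$ tends in law to an exponential variable.

**2. Classical groups.** Let $\mathcal K$ be a primitive almost simple group in a subspace action. If its socle is $PSL_d(q)$ acting on $k$-subspaces, with $k\le d/2$ and $(k,q)\ne(1,2)$, then
$$U=\frac dk+\frac1k\log_q\frac dk+O(1).$$
In all other subspace actions, $U=d/k+O(1)$. These formulas follow from Lemma II.15, and from Lemma II.9 when $d/k$ is bounded. The fluctuations of $\tau$ are bounded uniformly in $d$, $k$ and $q$.

Halasi, Liebeck and Maróti [7] constructed bases of at most $d/k+11$ subspaces for the simple groups. Random subspaces thus match this bound up to an additive constant, except for the logarithmic term in the linear case.

**3. Transposition and affine ciphers.** Let the alphabet be any finite group, abelian or not, and let $\mathcal K$ be any nontrivial group of its automorphisms. Left multiplication by a letter $y$ commutes with $St(y)$. So Lemma II.1 applies with $w=1$ and $\gamma=2$, giving
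$$p_L-p_{L+1}\ge\tfrac14\,p_L(1-p_L),\qquad W\le7.$$
This covers the transposition cipher of [5], with blocks regarded as letters, and all of its nontrivial subgroups. Adjoining the translations gives $W\le14$ by Lemma II.7(a). Neither primitivity nor the classification is needed here. For vector spaces, a bounded width also follows from [14].

**4. A transitive cipher with no abrupt transition.** Let $B$ be the additive group of all functions $\mathbb F_2^n\to\mathbb F_2$, and put $\mathcal K=B\rtimes(\mathbb F_2^n\rtimes S_n)$. Let $B_0\le B$ consist of the functions supported on the solutions of $x_1+x_2=0$. Take the cosets of $B_0$ in $\mathcal K$ as the alphabet. The action is faithful and transitive, and $\ln\ln N\asymp n$.

The stabilizer of a random letter consists of the functions supported on the solutions of a random equation $x_i+x_j=a$, with $i\ne j$. So $\tau$ is the length at which a random system of such equations becomes inconsistent. This is the random 2-XORSAT problem, whose threshold is known to be coarse. The part that we need can be checked directly.

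The mean number of solutions of $L$ equations is $2^{n-L}$, so $U\le n+1$. Regard the equations as edges of a multigraph. For $L=\lfloor n/8\rfloor$, the mean number of cycles is at most $\sum_{j\ge2}(2L/(n-1))^j/(2j)<1/2$. A system without cycles is consistent, so $U>n/8$.

On the other hand, by the birthday estimate, with probability at least $c$ two of the first $n/20$ equations have equal left sides and different right sides. Therefore, for large $n$,
$$U\asymp\ln\ln N\qquad\text{and}\qquad\mathbb P(\tau\le U/2)\ge c.$$
Thus primitivity cannot be dropped from Theorem II.5, and $\ell$ in Theorem II.6 cannot be replaced by a function of smaller order.

## IV. Conclusions

For equiprobable letters, every primitive substitution cipher has a well-defined known-plaintext unicity point. The parameter $R$, which governs the final decay of the equivocation in [4] and [5], also bounds the width of the transition. For transitive ciphers, the transition is abrupt once the unicity distance is large compared with $\ln\ln N$, and this scale is best possible.

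The argument bounds the width without having to locate the transition. We have computed $U$ only for the actions treated in Subsections II.E and II.F, and have not made the constants in the two theorems explicit.
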